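# Conductance Peaks and Many-Body Levels of a Chaotic Quantum Dot with a Weak Contact Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical theory of Coulomb blockade peaks treats the electrons in a dot as independent, apart from a constant charging energy. We prove this approximation for a dot with $N$ orbitals, a one-body Hamiltonian drawn from the Gaussian orthogonal or unitary ensemble, and an on-site interaction $U$. We assume $|U|\le N^{-\theta}$ in units of the band width, where $\theta>0$ may be arbitrarily small. With high probability, the Hamiltonian is then unitarily equivalent to that of the constant-interaction model up to a relative error $N^{o(1)}|U|$. This holds over the whole many-body spectrum, down to the one-body level spacing. For fillings in the bulk of the band, the tunneling amplitudes between exact ground states are asymptotically Gaussian, for any fixed number of correlated channels. The lowest particle-hole excitation has an exchange splitting asymptotic to $2U/N$. Interactions that stay fixed as $N\to\infty$ are not covered.

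## I. Introduction

The conductance of an almost closed quantum dot shows a peak whenever the ground states with $n$ and $n+1$ electrons become degenerate. Jalabert, Stone and Alhassid [1] explained the fluctuations of the peak heights by taking the wavefunction of the added electron to be an eigenvector of a random matrix. Alhassid and Lewenkopf [2] obtained the distributions for leads with any number of correlated channels. The one-channel predictions agree with experiment [3].

In this theory the interaction enters only through the charging energy. Measurements of peak spacings [4] called that assumption into question. It was then argued that the remaining matrix elements of the interaction are small [5], and that their averages define a universal Hamiltonian with charging, exchange and pairing terms [6,7]. The neglected matrix elements are very numerous, however. Their combined effect has been studied by renormalization group and saddle-point arguments [8,9], without rigorous error bounds.

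Rigorous results on interacting fermions are available for gapped systems [10], for translation-invariant systems at weak coupling [11], and in the mean-field regime [12]. They do not apply to a chaotic dot with a local interaction, which has no conserved momentum and whose gap is of order $1/N$. The difficulty persists for small $U$. The standard deviation of the interaction energy in the Fermi sea is of order $|U|\sqrt N$, which for $|U|=N^{-\theta}$ amounts to $N^{3/2-\theta}$ level spacings.

Here we show that the individual many-body levels and the peak heights are nevertheless those of the constant-interaction model, for every $\theta>0$. To our knowledge this is the first derivation of the distributions of Refs. [1,2] from a Hamiltonian with a local interaction in this range.

We remove the interaction by one Schrieffer–Wolff transformation per energy scale, in the spirit of Ref. [13], and organize the resulting diagrams into clusters as in Ref. [14]. Two estimates replace momentum conservation. The first shows that self-energy diagrams fluctuate only on the scale of the level spacing. Its loop counting is related to the cactus expansion for invariant ensembles [15]. The second bounds diagrams as operators on Fock space, and is a fermionic, multiscale version of an inequality of Mingo and Speicher [16].

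Section II defines the model and states the results. Sections III and IV prove the two estimates. In Section V we construct the transformation, and in Section VI we derive the peak distribution and the exchange splitting. Section VII discusses the assumptions.

## II. Conductance Peaks in an Interacting Dot

Let $h$ be an $N\times N$ matrix from the GOE ($\beta=1$) or the GUE ($\beta=2$), normalized to have limiting spectrum $[-2,2]$. The Hamiltonian is

$$
H=\sum_{x,y,\sigma}h_{xy}c^\dagger_{x\sigma}c_{y\sigma}+\frac{e^2}{2C}\hat n^2+UV,\qquad V=\sum_x n_{x\uparrow}n_{x\downarrow}. \tag{1}
$$

The charging energy is arbitrary and $U$ may have either sign. Throughout, $|U|\le N^{-\theta}$ with $\theta>0$ fixed.

Let $\psi_a$ be the eigenvectors of $h$. Let $\varepsilon_a$ be its eigenvalues in increasing order, measured from a Fermi energy $E_F\in[-2,2]$ that may depend on the eigenvalues. Put $q_{a\sigma}=c_{a\sigma}$ if $\varepsilon_a>0$ and $q_{a\sigma}=c_{a\sigma}^\dagger$ otherwise. The excitation energy of independent electrons is

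$$
H_0=\sum_{a,\sigma}|\varepsilon_a|\,q^\dagger_{a\sigma}q_{a\sigma}.
$$

Normal ordering always refers to the Fermi sea, which is the vacuum of the $q$'s.

**Theorem 1.** *Fix $\delta,D>0$ and set $\rho=N^\delta|U|$. For large $N$ the following holds outside an event of probability $N^{-D}$. If $\min_a|\varepsilon_a|\ge1/(N\log N)$, there are real numbers $E,\mu$ and a unitary $\mathcal U$, commuting with $\hat n$ and the total spin, such that*

$$
\mathcal UH\mathcal U^\dagger=E+\mu\hat n+\frac{e^2}{2C}\hat n^2+H_0+X+Y,\qquad -\rho H_0\le X\le\rho H_0,\quad \|Y\|\le U^2N^{-D}. \tag{2}
$$

*Moreover, for every one-particle state $f$,*

$$
\|\mathcal Uc(f)\mathcal U^\dagger-c(f)\|\le\rho\|f\|. \tag{3}
$$

Let $E_k$ and $E_k^0$ be the $k$-th eigenvalues of $H$ and $H_0$ in any sector of given particle number $n$ and spin. By the min-max principle, for every $k$,

$$
\bigl|E_k-E-\mu n-e^2n^2/2C-E^0_k\bigr|\le\rho E_k^0+U^2N^{-D}.
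$$

Every conductance peak connects an even number of electrons to an adjacent odd number. Let $\Psi_0$ be the ground state with $2m$ electrons, and $\Psi_\pm$ the ground states with $2m\pm1$ electrons and $S_z=\pm\frac12$. The role of the resonance wavefunction is played by

$$
d_+(x)=\langle\Psi_0|c_{x\uparrow}|\Psi_+\rangle,\qquad d_-(x)=\langle\Psi_-|c_{x\uparrow}|\Psi_0\rangle .
$$

A channel $c$ is described by a deterministic vector $\phi_c$, real for the GOE. Its partial amplitude is $\gamma_c=\langle\phi_c|d_\pm\rangle$. The widths $\Gamma^l,\Gamma^r$ are the sums of $|\gamma_c|^2$ over the channels of each lead. For sequential tunneling at low temperature, the peak height is proportional to $g=\Gamma^l\Gamma^r/(\Gamma^l+\Gamma^r)$ [7,17].

**Theorem 2.** *Let $m/N$ stay in a compact subset of $(0,1)$. Take a fixed number of channels with $\langle\phi_c|\phi_{c'}\rangle/N\to M_{cc'}$. With probability tending to one, $\Psi_0$ and $\Psi_\pm$ are nondegenerate. For either peak the amplitudes converge in law, up to a common phase, to a centered Gaussian vector with $\overline{\gamma_c\gamma_{c'}^*}=M_{cc'}$. This vector is real for the GOE and circular complex for the GUE.*

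The width in the left lead therefore has the limiting characteristic function $\det(1-2itM^l/\beta)^{-\beta/2}$, where $M^l$ is the corresponding block of $M$. The same holds on the right. For uncorrelated leads, $g$ has the limiting distribution computed in Ref. [2].

**Theorem 3.** *Let $m$ be as above and $U\ne0$. With probability tending to one, the four lowest excited states with $2m$ electrons form a singlet and a triplet. Their energies satisfy $N(E_s-E_t)/2U\to1$ in probability.*

This is the splitting produced by an exchange term $-(U/N)\mathbf S^2$, as predicted in Ref. [6]. It also shows that the error in (2) is optimal up to the factor $N^\delta$.

## III. Statistical Model

We condition on the eigenvalues. By rigidity [18] we may assume that $1/(N\log N)\le|\varepsilon_a|\le5$ and that $\#\{a:|\varepsilon_a|\le\eta\}\le N^{1+o(1)}\eta$ for all $\eta$. The eigenvectors form a Haar matrix. From now on $\mathbb E$ denotes the average over them, and "deterministic" means independent of them.

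We write $\xi\prec\zeta$ if $(\mathbb E|\xi|^p)^{1/p}\le N^{\delta}\zeta$ for all fixed $p,\delta>0$ and large $N$. This relation is preserved by products, by averages, and by maxima over polynomially many variables. All graphs below have a size bounded independently of $N$.

### A. The Joint Cumulants of the Matrix Elements

A *vertex* of even degree $d$ is the tensor $\sum_x\psi_{a_1}(x)\cdots\psi_{a_d}(x)$, with half of the factors conjugated. Its $d$ slots are called half-edges. The matrix elements of $V$ form a vertex of degree four.

By invariance of the Haar measure, the joint cumulant of several vertices has the form $\sum_\tau\kappa(\tau)\delta_\tau$. Here $\tau$ runs over pairings of the half-edges, and $\delta_\tau$ sets paired indices equal. For the GUE each pair contains one conjugated factor. We call $\tau$ *reducible* if the vertices can be divided into two nonempty sets with at most two pairs between them.

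Suppose that some half-edges are joined by *lines*, each carrying a summed index. The expectation of the product of the vertices is a sum of *terms*. There is one term for each partition of the vertices into *groups* and each choice of a pairing within every group.

Following lines and pairs alternately produces closed *loops* and open *strands*, along which the index is constant. Let $Q$ be the graph whose nodes are the groups and whose edges are the lines.

**Lemma 1.** *A component of $Q$ with $v$ nodes and $I$ lines has at most $I-v+1$ loops. Suppose that equality holds. Let $R$ be a set of its vertices that is connected by lines, is joined by no line to other vertices, and has at most two half-edges not on lines. Then every group meeting both $R$ and its complement has a reducible pairing.*

*Proof.* The loops are edge-disjoint, hence independent in the cycle space modulo 2, whose dimension is $I-v+1$. In the case of equality, every element of that space is a union of loops.

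By parity, $R$ has zero or two free half-edges. In the second case, join their groups by a simple path in $Q$ made of lines of $R$. The other lines of $R$ have even degree at every node, so they form a union of loops. Their half-edges are therefore paired within $R$. At each node at most two further half-edges of $R$ remain. ∎

**Lemma 2.** *If there are $2p$ half-edges in all, then $\kappa(\tau)=O(N^{1-p})$. If $\tau$ is reducible, then $\kappa(\tau)=O(N^{-p})$.*

*Proof.* The number $\kappa(\tau)$ is the cumulant evaluated with different indices on different pairs. It involves $p$ Haar columns, which we write as $G(G^\dagger G)^{-1/2}$ with $G$ an $N\times p$ Gaussian matrix. A vertex of degree $d$ is then $N^{1-d/2}$ times a function of sample means over the rows of $G$, smooth near their expectations.

Expand these functions to a high fixed order. The remainders are smaller than any prescribed power of $N$. A cumulant of $k$ sample means is $O(N^{1-k})$. Cumulants of products are sums, over connected partitions, of products of cumulants [19]. The joint cumulant of $r$ such functions is thus $O(N^{1-r})$, which gives the first bound.

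For the second bound we use induction on the number of vertices. Choose a proper subset $R$, connected by the pairs of $\tau$, with at most two pairs leaving it. Turn the $I$ pairs inside $R$ into lines summed over all orbitals, and keep the other indices fixed as above. By completeness of the $\psi_a$, the product of the vertices of $R$ becomes $N$ or a Kronecker delta. Its joint cumulant with the remaining vertices is therefore zero.

This cumulant is also the sum of the terms with connected $Q$. A term with $v$ groups and $\lambda$ loops is $O(N^{v-p+\lambda})$. There are three cases.

- If $\lambda<I-v+1$, the term is $O(N^{I-p})$.
- If $\lambda=I-v+1$ and $v\ge2$, Lemma 1 gives a reducible group with fewer vertices. By induction the term is again $O(N^{I-p})$.
- If $v=1$ and $\lambda=I$, the pairing must be $\tau$, and the term equals $\kappa(\tau)N^I$.

Hence $\kappa(\tau)=O(N^{-p})$. ∎

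### B. Diagrams

Set $\eta_j=10\cdot2^{-j}$ and $\mathcal A_j=\{a:|\varepsilon_a|\le\eta_j\}$. Let $J$ be the last index with $\eta_J\ge1/(N\log N)$. Then $\mathcal A_1$ contains all orbitals, $\mathcal A_{J+1}$ is empty, and $2^J$ equals $N$ up to a logarithmic factor.

A *diagram of level $j$* is a connected graph of vertices of degree four. Its free half-edges are called *legs*. Each line has a level $\ell\le j$, and the legs have level $j$. An index of level $\ell$ runs over $\mathcal A_\ell$. Each line and each leg carries a deterministic function $u$ of its index, with $|u|\le1$.

An *$i$-cluster* is a component of the graph formed by the lines of level at most $i$. Its *degree* is the number of its half-edges that are not on such lines. If there are $c_i$ of these clusters, the tensor of the diagram is

$$
T=w\sum_{\text{line indices}}\ \prod u\ \prod(\text{vertices}),\qquad w=\prod_{i=0}^J2^{\,c_i-1}. \tag{4}
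$$

The weight $w$ will account for the energy denominators. We add one rule to (4). For $i<j$, every $i$-cluster of degree two is *centered*, which means that its expectation is subtracted, innermost clusters first. By inclusion and exclusion, this deletes from any expectation exactly those terms in which a centered cluster is a union of groups.

A *bridge* is a line whose removal disconnects the graph. We call a diagram *regular* if every function on a leg or a bridge satisfies $|u(a)-u_0|\le C|\varepsilon_a|/\eta_j$ on $\mathcal A_j$, for some bounded constant $u_0$. Here and below, $C$ in an estimate denotes a constant independent of $N$.

A *tail of level $\ell$* is defined like a diagram of level $\ell$, but it has one leg and one additional vertex of degree one, the *root*. The root contributes a factor $\psi_b(x)$ or its conjugate, with $x$ not summed. The cluster of the root is never centered. Formula (4) then defines a matrix $L(x,a)$. The simplest tail is $L(x,a)=\psi_a(x)u(a)$.

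### C. Self-Energies and Tails

Consider the expectation of a product of such graphs. Declare some clusters *weighted*, and include a factor 2 for each weighted $i$-cluster and each $i$. Let $Q_i$ be the graph $Q$ with only the lines of level at most $i$.

A loop whose largest level is $\ell$ contributes at most $|\mathcal A_\ell|\prec\prod_{i=\ell}^J2$. Write each factor $N$ in Lemma 2 as $\prod_{i=0}^J2$, up to logarithms. Lemma 1 then bounds each term by

$$
\prec\ \prod_{i=0}^J\ \prod_{\mathcal K}2^{e(\mathcal K)},\qquad e(\mathcal K)=1-s(\mathcal K)+\sum_{Z\subset\mathcal K}\Bigl(\mathbf 1_{Z\text{ weighted}}-\tfrac12\deg Z\Bigr). \tag{5}
$$

Here $\mathcal K$ runs over the components of $Q_i$, and $Z$ over $i$-clusters. We put $s(\mathcal K)=1$ if $\mathcal K$ contains a reducible group or has fewer loops than the maximum in Lemma 1, and $s(\mathcal K)=0$ otherwise.

Suppose that every cluster in $\mathcal K$ either has degree at least four or is centered of degree two. Then

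$$
e(\mathcal K)\le0. \tag{6}
$$

This is immediate if some degree is at least four. Otherwise centering forces $\mathcal K$ to contain at least two clusters. Some group then meets two of them, and Lemma 1 gives $s(\mathcal K)=1$.

**Lemma 3.** *For a diagram of level $j$ with two legs, $\mathbb ET$ is diagonal and*

$$
(T-\mathbb ET)_{ab}\prec N^{-1},\qquad \mathbb ET_{aa}\prec\eta_j,\qquad\|T\|\prec\eta_j .
$$

*If the diagram is regular, there is a number $\nu\prec\eta_j$ such that $\mathbb ET_{aa}-\nu\prec|\varepsilon_a|$ on $\mathcal A_j$.*

*Proof.* The weight $w$ amounts to weighting all clusters and dividing by $2^{J+1}$. In $\mathbb E|(T-\mathbb ET)_{ab}|^{2p}$ every cluster of degree two is centered, so (6) gives the bound $\prec N^{-2p}$.

In $\mathbb ET_{ab}$ there is one open strand, which forces $a=b$. For $i<j$ we use (6). For $i\ge j$ there is a single component, with $e\le1$. Thus $\mathbb ET_{aa}\prec2^{-j}$. The norm bound follows because $|\mathcal A_j|/N\prec\eta_j$.

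If the open strand uses a line that is not a bridge, the loops avoid that line and cannot span the cycle space. Then $s=1$ for $i\ge j$, and the term is $\prec1/N\prec|\varepsilon_a|$. Every other term is a number $\prec\eta_j$, independent of $a$, times functions $u(a)$ from legs and bridges. Replacing these functions by their constants $u_0$ defines $\nu$. ∎

**Lemma 4.** *A tail of level $\ell$ satisfies $\|L\|\prec1$ and $\max_x\|L(x,\cdot)\|\prec\eta_\ell^{1/2}$.*

*Proof.* Here $w$ weights exactly the clusters that do not contain the root.

In $\sum_x|L(x,a)|^{2p}$ the roots merge into one vertex of degree $2p$. Its cluster has degree at least $2p$, since each copy contributes an odd number. Its component has $e\le1-p$, and all other components obey (6). The expectation is therefore $\prec N^{1-p}$. Hence $L(x,a)\prec N^{-1/2}$, which gives the second bound.

In $\mathrm{Tr}(LL^\dagger)^p$ the roots merge in pairs, and the legs are joined by lines of level $\ell$. For $i<\ell$ the root clusters are unweighted and have degree at least two, so $e\le0$ for every component. For $i\ge\ell$ there is one component, with $e\le1$. The expectation is $\prec N$ for every $p$, which gives the first bound. ∎

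## IV. Bounds in Fock Space

A diagram defines an operator. We attach $c^\dagger_{a\sigma}$ or $c_{a\sigma}$ to each leg, with fixed spins, sum over the indices, and normal order.

### A. Two Inequalities

All polynomials below are normal ordered and of bounded degree. A matrix with polynomial entries is given its operator norm.

Replace $q$ by $tq+\sqrt{1-t^2}\,q'$, where $q'$ is an auxiliary set of fermions, and take the expectation in the vacuum of $q'$. This map does not increase matrix norms, and it multiplies the part of degree $k$ by $t^k$. Interpolation in $t$ shows that the projection onto each degree is bounded. In particular, for homogeneous matrices,

$$
\|{:}AB{:}\|\le C\|A\|\|B\|. \tag{7}
$$

Next let $F$ be homogeneous of odd degree, and let $\nabla F$ be the vector of its derivatives with respect to all $q$ and $q^\dagger$. Then

$$
\|F\|\le C\max\bigl(\|\nabla F\|_{\rm row},\|\nabla F\|_{\rm column}\bigr). \tag{8}
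$$

Indeed, $\|F\|^2\le\|FF^\dagger+F^\dagger F\|$, and the uncontracted parts cancel because $F$ is odd. By Wick's theorem, the part of $FF^\dagger$ with $r\ge1$ contractions is $1/r$ times the part of $\sum_q(\partial_qF)(\partial_qF)^\dagger$ with $r-1$ contractions. It is therefore bounded by $C\|\nabla F\|^2_{\rm row}$. The product $F^\dagger F$ gives the column norm in the same way.

### B. The Norm of a Diagram

Choose two legs of a diagram, fix their indices $a,b$, and attach operators only to the other legs. This defines a matrix $K=(K_{ab})$ with polynomial entries.

**Proposition 5.** *For a diagram of level $j$ and any ordered pair of legs, $\|K\|\prec\eta_j$.*

*Proof.* Lemma 3 covers diagrams with two legs, so we assume that there are at least four.

*Step 1: absorbing self-energies.* As a matrix between the sites of its two vertices, a line of level $\ell$ has the form $LL'^{\,T}$, with two tails of level $\ell$. Each leg carries one tail.

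Suppose that a connected set $R$ of vertices has exactly two outgoing lines or legs $f',f$. Suppose also that the level of $f$ is at least that of $f'$ and of every line inside $R$. If one of the two is a leg, we take it as $f$. We then absorb $f'$ and $R$ into the adjacent tail of $f$, and the new line or leg keeps the level of $f$.

We do this first for the maximal centered clusters, so that all centerings lie inside tails. We then repeat it as long as possible.

This operation does not change which of the remaining vertices are connected at any level. Every cluster that disappears is a cluster of a tail, other than that of its root. Thus $w$ factors into the weights of the tails and the weight $w'$ of the reduced graph, and Lemma 4 applies to every tail.

*Step 2: writing the reduced graph as a product of operators.* Call a kernel a *chain* from $x$ to $y$ if, for some ordering of its other arguments, it equals

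$$
\langle y|B_d\,\pi_d(x_d)\,B_{d-1}\cdots\pi_1(x_1)\,B_0|x\rangle .
$$

Here each $\pi_k(\cdot)$ is a family of mutually orthogonal projections. The arguments $x_k$ are the *slots*, and $\prod\|B_k\|$ is the *cost*. A vertex, which sets four sites equal, is a chain of cost one between any two of its half-edges. Chains can be joined in series by a line, which multiplies their costs by the norm of that line.

We can also attach a second chain, through two lines, between slots $k<k'$ of a first chain. Let $L$ and $L'$ be the tails next to these two slots. At slot $k$ insert $\sum_x\pi_k(x)\otimes L(x,\cdot)$, which opens a new tensor factor. Let the second chain and the two remaining tails act on this factor. Continue the first chain, and close the factor at slot $k'$ with $\sum_x\pi_{k'}(x)\otimes L'(x,\cdot)^T$. The result is again a chain, and $L$ and $L'$ enter its cost only through their largest row norms. The same construction applies to a single line between two slots.

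A *block* is a single vertex, or a maximal connected subgraph without bridges in the graph of lines of level at most $i$, for some $i$. Its *outer* half-edges are those not on its own lines. We claim that a block is a chain between any two outer half-edges.

We prove this by induction on $i$, treating the blocks of the preceding level as nodes. Start with a simple path between the two given half-edges. Take an unused line at a node already reached. It lies on a cycle, which we follow until it first returns to a node already reached. Attach this path by the construction above, and repeat until all lines are used.

Each node is traversed once, and we *mark* the two half-edges through which this happens. Every unmarked half-edge on a line of level $\ell$ costs $\prec\eta_\ell^{1/2}$. Every marked half-edge costs $\prec1$.

Now join in series the maximal blocks that lie between the two chosen legs. Each slot of the resulting chain receives an odd polynomial $F(x)$, coming either from a leg or from a branch behind a bridge. Reordering these polynomials changes only the overall sign. By (7), each of them costs $C\max_x\|F(x)\|$.

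For a leg, this is the row norm of its tail. For a branch we use (8). It gives the row norm of the tail at the slot, times a sum of norms of matrices that run between the bridge and one leg of the branch. These matrices are estimated by the same procedure, by induction on the number of vertices.

We conclude that

$$
\|K\|\prec w'\sum_{\text{markings}}\ \prod_{\text{unmarked half-edges}}\eta_\ell^{1/2}, \tag{9}
$$

where $\ell$ is the level of the half-edge. In each marking, every block has exactly two marked outer half-edges.

*Step 3: counting.* Let $i<j$. We claim that every $i$-cluster of the reduced graph has at least two unmarked half-edges of level greater than $i$.

If the cluster is a single block, Step 1 ensures that its degree is at least four, and only two of these half-edges are marked. Otherwise its blocks form a tree with at least two leaves. A leaf has one bridge and an odd number of half-edges of level greater than $i$. By Step 1 this number is at least three, so one of them is unmarked. This proves the claim.

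Since $\eta_\ell^{1/2}=C\prod_{i<\ell}2^{-1/2}$, each product in (9) is at most $C\prod_{i<j}2^{-c_i}$, where $c_i$ now counts the clusters of the reduced graph. Multiplication by $w'$ leaves $C2^{-j}$. ∎

## V. Elimination of the Interaction

### A. Operations on Diagrams

Let $\mathcal D_j$ be the class of integrals of level-$j$ diagram operators against deterministic complex measures of total variation $\prec1$. We admit $\eta_j\sum_au(a){:}n_{a\sigma}{:}$ as a diagram without vertices. Multiples of the identity are dropped and collected in $E$. For $A\in\mathcal D_j$, Proposition 5 with (7) and (8) gives

$$
\|A\|\prec N^2,\qquad \sup_{\|f\|=1}\|[A,c(f)]\|\prec\eta_j. \tag{10}
$$

The *energy transfer* $\omega$ of a monomial $A$ is defined by $[H_0,A]=\omega A$. We use three operations, all of which preserve regularity.

1. If $A,B\in\mathcal D_j$, then $[A,B]/\eta_j\in\mathcal D_j$. Wick's theorem joins two diagrams by at least one line of level $j$, and the new weight is $2^j$ times the product of the old weights. Occupation factors occur only when there are several new lines, none of which is then a bridge. A diagram without vertices simply multiplies a leg by $\eta_ju$.

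2. Multiplication of each monomial by $\varphi(\omega/\eta_j)$ preserves $\mathcal D_j$, provided the Fourier transform of $\varphi$ has finite absolute moments of all orders. This operation is an integral of conjugations by $e^{isH_0/\eta_j}$, which multiply the legs by $e^{\pm is\varepsilon_a/\eta_j}$.

3. Once the diagrams with two legs have been centered, restricting all legs to $\mathcal A_{j+1}$ turns diagrams of level $j$ that contain a vertex into diagrams of level $j+1$. The measure is unchanged.

### B. The Transformation

The charging term commutes with all transformations below, so we omit it. Fix an integer $n_0>1+(D+3)/\theta$. Let $\chi$ be smooth and even, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\chi_0=1$ and $\chi_j(\omega)=\chi(4n_0\omega/\eta_j)$ for $j\ge1$. Then $\chi_j\chi_i=\chi_j$ for $i<j$.

Before step $j$, the part of the Hamiltonian still to be treated has the form $H_0+\Sigma_j+W_j$. Here $\Sigma_j$ is deterministic and diagonal, and $W_j$ involves only orbitals in $\mathcal A_j$. Both are polynomials in $U$, with coefficients $\Sigma_{j,n}$ and $W_{j,n}$ for $1\le n\le n_0$.

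We conjugate by $e^{S_j}$, where $S_j=\sum_{n\le n_0}U^nS_{j,n}$. The coefficient of $U^n$ becomes

$$
[S_{j,n},H_0]+\Sigma_{j,n}+W_{j,n}+B_{j,n},
$$

where $B_{j,n}$ is a sum of nested commutators of $H_0$ and coefficients of lower order. We choose

$$
S_{j,n}=\frac{1-\chi_j(\omega)}{\omega}\,(W_{j,n}+B_{j,n}). \tag{11}
$$

This operator is anti-Hermitian, and it reduces the coefficient to $\Sigma_{j,n}+\chi_j(\omega)(W_{j,n}+B_{j,n})$.

Suppose that $B_{j,n}$ is a regular element of $\mathcal D_j$. By Lemma 3, the expectation of its two-leg part has diagonal entries $\nu_{j,n}+s_{j,n}(a)$ on $\mathcal A_j$, with

$$
\nu_{j,n}\prec\eta_j,\qquad s_{j,n}(a)\prec|\varepsilon_a|.
$$

These numbers can be taken real and independent of spin. We add $s_{j,n}$ to $\Sigma_{j,n}$, and we set aside the term $\nu_{j,n}\sum_{a\in\mathcal A_j,\sigma}{:}n_{a\sigma}{:}$.

Let $B^\circ_{j,n}$ be what remains of $B_{j,n}$. The monomials of $\chi_j(\omega)(W_{j,n}+B^\circ_{j,n})$ with all legs in $\mathcal A_{j+1}$ form $W_{j+1,n}$. The others are set aside as the coefficient of $U^n$ in an operator $F_j$.

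We start at $j=0$ with $\Sigma_0=W_0=S_0=0$ and $B_{0,1}=V$. After normal ordering, $V$ consists of a vertex with four legs and vertices with two legs and one line of level zero.

Because $\chi_j\chi_i=\chi_j$, the recursion gives

$$
W_{j+1,n}=\chi_j(\omega)\sum_{i\le j}B^\circ_{i,n}\Big|_{\mathcal A_{j+1}} .
$$

This sum has $O(\log N)$ terms and a single multiplier, so constants do not compound from one scale to the next. Induction on the order $n$, using operations 1–3, shows that $B_{j,n}$, $W_{j,n}$ and $\eta_jS_{j,n}$ are regular elements of $\mathcal D_j$, uniformly in $j$. It also shows that the entries of $\Sigma_{j,n}$ are $\prec|\varepsilon_a|$.

Set $\mathcal U=e^{S_J}\cdots e^{S_1}$. Every step respects particle number and spin. Equation (10) gives $\|[S_j,c(f)]\|\prec|U|\,\|f\|$, and summation over $j$ proves (3).

By Taylor's formula, each truncation error is an integral of unitary conjugates of elements of $\mathcal D_j$, multiplied by powers $U^n$ with $n>n_0$. Its norm is $\prec N^2|U|^{n_0+1}$, and we include it in $Y$.

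### C. The Remaining Terms

At the end $W_{J+1}=0$, and $\pm\Sigma_{J+1}\le\xi H_0$ with $\xi\prec|U|$.

The term containing $\nu_{j,n}$ commutes with all later transformations. It differs from $\nu_{j,n}{:}\hat n{:}$ only on orbitals with $|\varepsilon_a|>\eta_j$. The difference is therefore bounded, as a quadratic form, by $(|\nu_{j,n}|/\eta_j)H_0$. These terms determine $\mu$ and contribute to $X$.

It remains to bound $F_j$ after the later conjugations. Fix $r$ with $2^r>8n_0+4$, and expand the next $r$ conjugations up to order $n_0$. Call the result $\tilde F_j$.

For these steps $\eta_jS_{i,n}\in\mathcal D_j$. To see this, relabel all levels above $j$ as $j$, absorb the restrictions on the indices in the functions $u$, and undo the centerings at levels $\ge j$. The weights change by bounded factors. By Lemma 3, each subtracted mean is diagonal and $\prec\eta_j$, so it too can be absorbed in a function $u$. Thus the coefficients of $\tilde F_j$ lie in $\mathcal D_j$, and the truncation error again belongs to $Y$.

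Every monomial of $\tilde F_j$ retains a leg with $|\varepsilon_a|>\eta_j/2$, because the later generators do not involve these orbitals. Energy transfers add under commutators. Those of $F_j$ and of all later $W_i$ are at most $\eta_j/4n_0$ in absolute value. Hence every monomial of $\tilde F_j$ has $|\omega|\le\eta_j/4$.

Such a monomial has at most $2n_0+2$ legs. To balance its high-energy leg, it must contain both a $q^\dagger$ and a $q$ with indices in $\mathcal B=\mathcal A_j\setminus\mathcal A_{j+r}$.

Split each leg according to whether it is a $q$ or a $q^\dagger$, and whether its index lies in $\mathcal B$. Then $\tilde F_j$ is a finite sum of operators $\sum_{a,b\in\mathcal B}q_a^\dagger K_{ab}q_b$, with spins suppressed. Proposition 5 gives

$$
\pm\tilde F_j\le\xi\,\eta_j\sum_{a\in\mathcal B,\sigma}q^\dagger_{a\sigma}q_{a\sigma},\qquad\xi\prec|U|.
$$

The right side commutes with all remaining transformations and is at most $2^r\xi H_0$. Summation over $j$ and Markov's inequality prove (2), and with it Theorem 1. ∎

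The estimates hold order by order. We can therefore write

$$
X=UX_1+X',\qquad\pm X'\le\xi'H_0,\qquad\xi'\prec U^2, \tag{12}
$$

where $X_1$ differs from $V$ by a constant, a multiple of $\hat n$, and a commutator with $H_0$.

## VI. Conductance Peak Distribution and Exchange Splitting

Place $E_F$ midway between levels $m$ and $m+1$. A rescaled gap with a given bulk label converges in law to the Gaudin distribution [20]. With probability tending to one, the three gaps between levels $m-1$ and $m+2$ therefore lie between $2/(N\log N)$ and $\log N/N$. We assume this from now on.

In a sector of given $n$ and $S_z$, let $\Pi$ project onto an eigenvalue $E^0\prec1/N$ of $H_0$ that is separated from the others by at least $1/(N\log N)$. Write $X=H_0^{1/2}ZH_0^{1/2}$, where $\|Z\|\prec|U|$. By min-max, exactly $\operatorname{rank}\Pi$ eigenvalues of $H_0+X$ lie within half this separation of $E^0$. For $z$ in that range,

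$$
\|H_0(H_0-z)^{-1}(1-\Pi)\|\prec1 .
$$

The Neumann series on the range of $1-\Pi$ thus converges. The Schur complement formula then shows that these eigenvalues are those of $E^0+\Pi X\Pi$, up to errors $\prec U^2/N$. It also shows that their eigenvectors are within a distance $\prec|U|$ of the range of $\Pi$. Adding $Y$ changes neither statement.

### A. Partial Amplitudes

The separation condition holds for the three ground states of Theorem 2. They are therefore nondegenerate, and $\mathcal U\Psi_0$ and $\mathcal U\Psi_\pm$ are close to the corresponding Slater determinants. Together with (3), this gives, for a suitable choice of phases,

$$
\|d_+-\psi_{m+1}\|\prec|U|,\qquad\|d_--\psi_m\|\prec|U|.
$$

We still need to control the projection on a given channel. Let $\zeta=d_+-\psi_{m+1}$, with the phase fixed by $\langle\psi_{m+1}|d_+\rangle>0$. Let $\mathcal E$ be the event that the ground states are nondegenerate and $\|\zeta\|\le N^{-\theta/2}$. Its probability tends to one.

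The interaction $V$, the law of $h$ and the event $\mathcal E$ are invariant under signed permutations of the sites. Hence $\mathbb E[\mathbf 1_{\mathcal E}\,\zeta\zeta^\dagger]$ is a multiple of the identity, and

$$
\mathbb E\bigl[\mathbf 1_{\mathcal E}\,|\langle\phi_c|\zeta\rangle|^2\bigr]\le N^{-\theta}\|\phi_c\|^2/N\to0.
$$

The same argument applies to $d_-$. The amplitudes thus have the same limit as the projections of a Haar vector on the $\phi_c$, which is Gaussian with correlation matrix $M$. This proves Theorem 2. ∎

### B. Exchange Splitting

Let $\Pi$ correspond to moving one electron from orbital $m$ to orbital $m+1$. The separation condition holds again. By (12), the splitting is that of $U\Pi V\Pi$, up to an error $\prec U^2/N$. Evaluating $V$ in the singlet and the triplet gives

$$
E_s-E_t-2U\sum_x|\psi_m(x)|^2|\psi_{m+1}(x)|^2\prec U^2/N .
$$

By the law of large numbers for two Haar columns, $N$ times the sum tends to one in probability. This proves Theorem 3. ∎

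## VII. Connection to Experiments and Conclusions

In a ballistic dot, $N$ plays the role of the number of levels within a Thouless energy of the Fermi level. The constant $U$ represents the short-range part of the screened interaction. For $|U|\le N^{-\theta}$ and large $N$, we have shown that this interaction shifts the chemical potential, produces the expected exchange splitting, and leaves the peak height distributions of Refs. [1,2] unchanged.

Three assumptions limit the result. The one-body Hamiltonian is taken to be a random matrix and is not derived from the shape of the dot. The long-range interaction enters only through the charging energy. Finally, $U$ tends to zero, although as an arbitrarily small power of $N$.

The last assumption allows the expansion to stop at a finite order. For fixed $U$ one expects a quasiparticle weight below one and an exchange constant comparable to the level spacing. A proof in that regime by this method would require control of all orders at once, which we have not obtained.
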